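# Guiding Flow Matching from a Few Coordinates: Exact Rank Conditions in Euclidean Space and on SO(3)

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal-control guidance steers a flow matching model by adding a control to its velocity. We ask what can be steered when the control acts on only some coordinates, for example on the translations of a peptide but not on its rotations. For the exact flow of any finite dataset we give a complete local answer. For almost every seed, the steerable directions form the smallest subspace that contains the controlled directions and is statistically independent of its orthogonal complement. Thus one coordinate steers the whole sample unless the data has an independent factor. For general compactly supported data this criterion fails. We prove a sharp lower bound on the steerable dimension, which shows that almost every single direction suffices when the convex hull of the data is a polytope. On $\mathbb R^d\times \mathrm{SO}(3)^n$ we compute the exact rank of translation-only and rotation-only guidance. Because of curvature, three training structures in general position let translations steer all $3n$ rotational degrees of freedom. In flat space they would steer at most two.

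## 1 Introduction and related work

Flow matching generates a sample by integrating an ODE from noise (Lipman et al., 2023), and it extends to manifolds such as SO(3) (Chen & Lipman, 2024). A trained model can be guided by differentiating through this ODE. D-Flow optimizes the initial noise (Ben-Hamu et al., 2024), and FlowGrad optimizes an additive control (Liu et al., 2023). OC-Flow (Wang et al., 2025) adds a running cost and treats both Euclidean space and SO(3).

In their peptide experiment, Wang et al. also run OC-Flow on translations alone and on rotations alone. These ablations raise a question that their convergence analysis does not address: **can the guided coordinates steer the unguided ones?** Any such steering must pass through the prior velocity, so the answer should be a property of the data.

Later theory of this control problem relates the running cost to Wasserstein distance (Gao et al., 2026), and treats Gaussian targets and data manifolds (Huang et al., 2026). In these works every coordinate is controlled, so local controllability is automatic. Cheng et al. (2026) estimate reachable sets of generative models by sampling. Morteza (2026) designs models from vector fields chosen to be bracket-generating. Classical control theory supplies rank tests (Kalman, 1960; Silverman & Meadows, 1967) and evaluates controllability for special nonlinear families, such as recurrent networks (Sontag & Sussmann, 1997). To our knowledge, the rank has not been determined for partially controlled flow matching with non-Gaussian data.

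Our contributions are the following.

1. For every finite dataset and every control subspace, **independence is the only obstruction** to local controllability (Theorem 2). No general position of the data is assumed.
2. For every compactly supported distribution and almost every control direction, a loss of rank forces a **continuous family of identically distributed projections** of the data (Theorem 3). The resulting bound is sharp.
3. Steering many directions from few has an **exponentially large running cost** in the linearized problem (Proposition 4).
4. We find the **exact ranks of translation-only and rotation-only guidance** on $\mathbb R^d\times\mathrm{SO}(3)^n$ (Theorem 5).

## 2 Preliminaries and Perspectives about Partial Control

**Euclidean flow matching.** Let $Y\sim p$ have compact support in $\mathbb R^d$. Fix $\sigma\in(0,1)$ and put $s_t=1-(1-\sigma)t$. We use the standard path $tY+s_tx_0$, with independent $x_0\sim N(0,I)$, whose terminal law is $p*N(0,\sigma^2I)$. In the variables

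$$r=t/s_t\in[0,1/\sigma],\qquad \xi=x/s_t,$$

the posterior of $Y$ is proportional to $\exp(r\xi\cdot y-r^2|y|^2/2)\,p(dy)$. Let $m(\xi,r)$ be its mean and $C(\xi,r)$ its covariance, so that $D_\xi m=rC$. The exact velocity is $f_t^p(x)=(m-(1-\sigma)x)/s_t$. The description of the flow's Jacobian by posterior covariances also underlies D-Flow.

**Partial control.** Fix a subspace $V$, with orthogonal projection $\Pi_V$. For $\theta\in L^2([0,1];V)$ the guided dynamics are

$$\dot x_t^\theta=f_t^p(x_t^\theta)+\theta_t,\qquad\text{equivalently}\qquad \frac{d\xi}{dr}=m(\xi,r)+s_t\theta_t. \tag{1}$$

Let $x_t$ be the unguided trajectory and $J_t=\partial x_1/\partial x_t$. The *Gramian* of the seed $x_0$ is

$$G_V=\int_0^1J_t\Pi_VJ_t^\top\,dt.$$

Its range is the span of the spaces $J_tV$. This is also the image of the derivative of $\theta\mapsto x_1^\theta$ at zero.

For a reward $\Phi$ and learning rate $\eta$, the first OC-Flow update from $\theta=0$ is $\eta\Pi_VJ_t^\top\nabla\Phi(x_1)$. Hence $\ker G_V$ consists exactly of the reward gradients to which the algorithm does not respond.

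**Rotation group SO(3).** For frames, the data are $N$ atoms $(y_i,Q_i)$, $0\le i<N$, with weights $w_i>0$. Here $y_i\in\mathbb R^d$ and $Q_i=(Q_i^1,\dots,Q_i^n)\in\mathrm{SO}(3)^n$. The seed is Gaussian times Haar.

Given atom $i$, translations follow the path above. Each rotation $R^k$ moves along its shortest geodesic to $Q_i^k$, and the remaining angle $\rho_i^k$ is $s_t$ times its initial value. The conditional rotational velocity is $(1-\sigma)U_i/s_t$, where $U_i=(\log_{R^k}Q_i^k)_k$. The conditional density with respect to Haar measure is

$$g_i=\prod_{k=1}^n\frac{\sin^2(\rho_i^k/2s_t)}{s_t\sin^2(\rho_i^k/2)}\,\mathbf 1\{\rho_i^k<s_t\pi\}. \tag{2}$$

The exact velocity is the posterior average of the conditional velocities.

## 3 Partial Control of Euclidean Flow Matching

Say that a subspace $W$ *splits* $p$ if $\Pi_WY$ and $\Pi_{W^\perp}Y$ are independent. With $K(z)=\log\mathbb Ee^{z\cdot Y}$, this is equivalent to

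$$\nabla^2K(z)\,W\subseteq W\quad\text{for all }z\in\mathbb R^d. \tag{3}$$

Splitting subspaces are therefore closed under intersection. We call the smallest one containing $V$ the *independent hull* $W(V)$.

**Proposition 1.** *For every seed and every $V$-valued control, $x_1^\theta\in x_1+W(V)$.*

Indeed, if $W\supseteq V$ splits $p$, it splits every posterior. Then $\Pi_{W^\perp}\xi$ solves a closed equation in which the control does not appear.

### 3.1 Finite data

For a finite dataset there is no other obstruction.

**Theorem 2.** *Let $p$ have finite support and let $V$ be any subspace. For almost every seed,*

$$\operatorname{range}G_V=W(V).$$

*The guided outputs then contain a neighborhood of $x_1$ in $x_1+W(V)$. This can be achieved with $\dim W(V)$ scalar control terms, supported in any prescribed time window.*

The main task is to exclude curved constraints that depend on the state and on time. We expand a hypothetical constraint around one training point. Each exponential term gives a solvability condition, and a rational constraint can satisfy all these conditions only if the data splits. The proof is in Appendix B.1.

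### 3.2 Compactly supported data

Continuous data can have further obstructions. For a spherically symmetric distribution the velocity is radial, so a control along $e$ never leaves $\operatorname{span}(x_0,e)$. To measure such symmetry, define

$$M_k(z)=\mathbb E\big[(z\cdot(Y-\mathbb EY))^k\big],\qquad \tau(p)=\max_z\ \dim\operatorname{span}\{\nabla M_k(z):k\ge2\}.$$

By the constant rank theorem, near almost every $z$ the vectors $z'$ for which $z'\cdot(Y-\mathbb EY)$ has the same law as $z\cdot(Y-\mathbb EY)$ form a manifold of dimension $d-\tau(p)$.

**Theorem 3.** *Let $p$ have compact support. Suppose that $y\mapsto e\cdot y$ has a unique maximizer on the support, as holds for almost every $e$. Then, for almost every seed,*

$$\operatorname{rank}G_{\mathbb Re}\ge\tau(p).$$

*If the convex hull of the support is a full-dimensional polytope, then $\tau(p)=d$.*

No density or smoothness is assumed. The proof, in Appendix B.2, reads the steerable directions from the complex zeros of the Laplace transform of $p$. Section 5.2 attains the bound for every value $2\le\tau(p)<d$.

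### 3.3 The running cost of partial control

The least running cost of a displacement $h\in\operatorname{range}G_V$ in the linearized system is $\frac12h^\top G_V^+h$, where $G_V^+$ is the pseudoinverse. Full rank does not make this cost small.

**Proposition 4.** *Suppose $|Y|\le D$. Put $a=\max_{y\in\operatorname{supp}p}|x_0\cdot y|$ and $\Lambda=1+a/\sigma+D^2/\sigma^2$. For every $k\ge1$, at most $k\lceil28\Lambda\rceil\dim V$ eigenvalues of $G_V$ exceed $16e^\Lambda4^{-k}$. In contrast, $G_{\mathbb R^d}\succeq\sigma I$.*

The constants do not involve $d$. Exponential costs of this kind are familiar for linear networks (Pasqualetti et al., 2014).

### 3.4 Connection to the classical rank condition

For a Gaussian with covariance $\Sigma$, condition (3) gives

$$W(V)=V+\Sigma V+\Sigma^2V+\cdots,$$

which is Kalman's controllable subspace for $(\Sigma,V)$. In Theorem 2 the single covariance is replaced by the covariances of all exponential tilts of the data. Although the flow is nonlinear, the resulting subspace does not depend on the seed.

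## 4 Partial Control of Flow Matching on SO(3)

Let $G_{\rm trans}$ and $G_{\rm rot}$ be the Gramians for control of all translations and of all rotations, respectively. The velocity is only piecewise smooth because of the indicators in (2). Appendix B.4 shows that the flow and both Gramians are defined for almost every seed.

For each rotation index $k$, set

$$\delta_k=\begin{cases}0&\text{if }Q_0^k,\dots,Q_{N-1}^k\text{ are all equal},\\2&\text{if they are not all equal but lie on one geodesic},\\3&\text{otherwise.}\end{cases}$$

**Theorem 5.** *Assume that the $y_i$ are distinct. For almost every seed,*

$$\operatorname{rank}G_{\rm trans}=d+\sum_{k=1}^n\delta_k.$$

*If the tuples $Q_i$ are also distinct, then for almost every seed*

$$\operatorname{rank}G_{\rm rot}=3n+\dim\operatorname{aff}\{y_0,\dots,y_{N-1}\}.$$

The two kinds of guidance are thus very different. Rotations steer at most $N-1$ translational directions. For data in general position, translations steer $2n$ rotational directions when $N=2$ and all $3n$ when $N\ge3$.

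If $\mathrm{SO}(3)^n$ were replaced by $\mathbb R^{3n}$, Proposition 1 would limit that number to $N-1$. In flat space the differences $U_i-U_j$ are constant. On SO(3) they vary along the trajectory, at a different rate in each factor.

## 5 Examples

### 5.1 Binary data and images

Let $p$ have full support on $\{\pm1\}^d$. Setting $z_i=0$ and sending the other coordinates to $+\infty$ makes $\nabla^2K(z)$ converge to a positive multiple of $e_ie_i^\top$. By (3), every splitting subspace is a coordinate subspace.

For an Ising model, one coordinate therefore steers exactly its connected component in the interaction graph. For $p(y)\propto1+\frac12\prod_iy_i$, one coordinate steers all $d$, although any $d-1$ coordinates are independent.

Next let $p$ be any distribution whose support is the pixel cube $[0,1]^d$. Theorem 3 applies to $e=(1,\dots,1)$. A time-dependent shift of overall brightness therefore steers every pixel locally.

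### 5.2 Sharpness of Theorem 3

Fix $1\le k\le d-2$. Let $p$ be the equal mixture of the uniform laws on $[-1,1]^{d-k-1}\times\{0\}$ and $\{0\}\times S^k$. Let $e$ have ones in the first block and zeros in the second. By symmetry, the second block of the state stays on its initial line, so the rank is at most $d-k$.

Suppose a polynomial vector field $\omega$ is orthogonal to every $\nabla M_j$. Step 4 of Appendix B.2, applied to the vertices of the cube, shows that its first block vanishes. Orthogonality to $\nabla M_2$ imposes one more condition. Thus $\tau(p)\ge d-k$, and

$$\operatorname{rank}G_{\mathbb Re}=\tau(p)=d-k.$$

The ranges span $\mathbb R^d$ as the seed varies, so $W(\mathbb Re)=\mathbb R^d$. Finite support therefore cannot be dropped from Theorem 2.

### 5.3 A curved obstruction

Let $Y_1=\pm1$ with equal probability. Given $Y_1=1$ or $Y_1=-1$, let $(Y_2,Y_3)$ be centered Gaussian with covariance $\operatorname{diag}(1,2)$ or $\operatorname{diag}(2,1)$, respectively. Then $\partial_1K=\tanh(z_1+(z_3^2-z_2^2)/4)$, so $W(\mathbb Re_1)=\mathbb R^3$. Yet every control along $e_1$ satisfies

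$$\frac d{dr}\log|\xi_2\xi_3|=\frac r{1+r^2}+\frac{2r}{1+2r^2}.$$

The output is confined to a hyperbolic cylinder. Curved constraints do occur for Gaussian mixtures with unequal covariances.

## 6 Conclusions and Discussion

For finite data, statistical dependence determines exactly what partial guidance can steer. Continuous symmetry can reduce the steerable dimension, and curvature can increase it beyond the number of training structures.

These results are local and concern the exact velocity. They do not assert that distant targets are reachable, or that a trained network has the same rank. For infinite supports we have a sharp lower bound but no full classification. Section 5.3 shows that a classification covering unbounded data must allow nonlinear conservation laws.

## A Background on Rank Tests and Formal Expansions

### A.1 The rank test

We use the test of Silverman & Meadows (1967). For an analytic system $d\zeta/dr=v(\zeta,r)$, put

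$$X=\partial_r+v\cdot\nabla,\qquad \mathcal Lb=Xb-(Dv)b.$$

Let $\mathcal J_r$ be the invertible derivative of the terminal state with respect to the state at time $r$. Along a trajectory, $\frac d{dr}(\mathcal J_rb)=\mathcal J_r\mathcal Lb$. Hence the span of $\mathcal J_rV$ over a time window contains $\mathcal J_{r_0}\mathcal L^je$ for all $e\in V$, all $j\ge0$ and all $r_0$ inside the window.

Suppose that on each connected component of the domain, some $k\times k$ minor of the vectors $\mathcal L^je$ is not identically zero. By analyticity it is nonzero almost everywhere there. By Fubini's theorem, almost every trajectory then has rank at least $k$ on every window that it spends in the domain.

In the Euclidean case, $v=m$ and $J_t=(\sigma/s_t)\mathcal J_r$. Translating the data amounts to a substitution $\xi\mapsto\xi-ry_0$, which changes no Jacobian.

### A.2 Invariant subspaces

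Let $F$ be a field of real meromorphic functions that is closed under $X$, and let $A$ be a square matrix over $F$. If the columns of $B$ are a basis of an $F$-subspace $\mathcal D$, its orthogonal projection $P=B(B^\top B)^{-1}B^\top$ has entries in $F$. The subspace is invariant under $X-A$ if and only if

$$XP=\mathcal S(P,A),\qquad \mathcal S(P,A):=(I-P)AP+PA^\top(I-P). \tag{4}$$

Indeed, invariance means $(I-P)XP=(I-P)AP$. Differentiating $P^2=P$ shows that $P\,XP$ is the transpose of $(I-P)XP$. Adding the two gives (4), and multiplying (4) by $I-P$ gives the converse.

### A.3 Formal expansions

Let $\Gamma$ be an ordered abelian group. Let $E_\gamma$ be functions with $E_\gamma E_{\gamma'}=E_{\gamma+\gamma'}$ that are linearly independent over a differential field $F_0$ of real functions, and whose logarithmic derivatives lie in $F_0$.

The formal series $\sum a_\gamma E_\gamma$ with $a_\gamma\in F_0$ and well-ordered support form a field, Hahn's field. The field $F_0(E_\gamma:\gamma\in\Gamma)$ embeds in it, and derivatives act term by term. No convergence is needed.

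The expansion of an orthogonal projection has no term of negative order. Otherwise $P^2=P$ would make its leading coefficient a nonzero real symmetric matrix with square zero. Its constant term is therefore an orthogonal projection of the same trace. The same argument applies to Laurent expansions.

## B Proofs and Theorems

### B.1 Proof for Theorem 2

Using the algebraic structure of a variational equation to exclude invariants is in the spirit of Morales-Ruiz & Ramis (2001). Step 3 adapts Liouville's argument that the Gaussian has no elementary primitive (Rosenlicht, 1972).

**Step 1: expansion at an atom.** Write $p=\sum_iw_i\delta_{y_i}$ and translate so that $y_0=0$. Let $\Gamma\subset\mathbb R^d\times\mathbb R$ be generated by $\gamma_i=(y_i,|y_i|^2)$. Order its elements $\gamma=(\alpha,c)$ first by $c$ and then lexicographically by $\alpha$. Then $\gamma_i>0$ for $i\ge1$. Put

$$E_\gamma=\exp(r\alpha\cdot\xi-cr^2/2).$$

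These functions are linearly independent over $F_0=\mathbb R(\xi,r)$, since for generic $\xi$ they have different exponential growth as $r\to\infty$. Let $F=F_0(E_\gamma:\gamma\in\Gamma)$.

Define real constants $k_\gamma$ by the formal identity

$$\log\Big(1+\sum_{i\ge1}\frac{w_i}{w_0}E_{\gamma_i}\Big)=\sum_\gamma k_\gamma E_\gamma.$$

If $k_\gamma\ne0$, then $c>0$. Differentiating in $\xi$ gives

$$m=\sum_\gamma k_\gamma\alpha E_\gamma,\qquad C=\sum_\gamma k_\gamma\alpha\alpha^\top E_\gamma. \tag{5}$$

Let $\mathcal D\subseteq F^d$ be spanned by the vectors $\mathcal L^je$, $e\in V$, $j\ge0$. It is invariant under $\mathcal L=X-rC$. Its projection has an expansion $P=P_0+\sum_{\gamma>0}P_\gamma E_\gamma$ and satisfies

$$\partial_rP+m\cdot\nabla P=r\,\mathcal S(P,C). \tag{6}$$

**Step 2: the coefficient equation.** The constant term of (6) gives $\partial_rP_0=0$. So $P_0$ is a rational function of $\xi$ alone.

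Suppose that $\gamma>0$ and that $P_{\gamma'}=0$ for all $0<\gamma'<\gamma$. The series (5) contain only positive orders. The coefficient of $E_\gamma$ in (6) is therefore

$$\partial_rP_\gamma+(\alpha\cdot\xi-cr)P_\gamma=k_\gamma\big(r\,\mathcal S(P_0,\alpha\alpha^\top)-\partial_\alpha P_0\big), \tag{7}$$

where $\partial_\alpha=\alpha\cdot\nabla_\xi$.

**Step 3: solving it.** We claim that (7) forces $P_\gamma=0$, and that it forces $P_0\alpha\in\{0,\alpha\}$ when $k_\gamma\ne0$.

If $k_\gamma=0$ or $\alpha=0$, then $\partial_r(P_\gamma E_\gamma)=0$. Since $E_\gamma$ is not rational in $r$, we get $P_\gamma=0$, and the claim holds.

Otherwise $c>0$ and $\alpha\ne0$. Regard (7) as an equation in $r$ over $\mathbb R(\xi)$. A pole of $P_\gamma$ would give a pole of higher order on the left, so $P_\gamma$ is a polynomial in $r$. The right side has degree at most one, so $P_\gamma$ has degree zero. Comparing coefficients gives

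$$cP_\gamma=-k_\gamma\mathcal S(P_0,\alpha\alpha^\top),\qquad c\,\partial_\alpha P_0=(\alpha\cdot\xi)\,\mathcal S(P_0,\alpha\alpha^\top). \tag{8}$$

Put $\phi=\alpha^\top P_0\alpha/|\alpha|^2$. The second equation gives

$$c\,\partial_\alpha\phi=2|\alpha|^2(\alpha\cdot\xi)\,\phi(1-\phi).$$

Unless $\phi\equiv0$ or $\phi\equiv1$, the nonzero rational function $\psi=\phi/(1-\phi)$ satisfies

$$\partial_\alpha\psi/\psi=2|\alpha|^2(\alpha\cdot\xi)/c.$$

Along a generic line parallel to $\alpha$, the left side tends to zero and the right side is unbounded. This is impossible, so $\phi\equiv0$ or $\phi\equiv1$.

As $P_0$ is an orthogonal projection, this means $P_0\alpha\in\{0,\alpha\}$. Then $\mathcal S(P_0,\alpha\alpha^\top)=0$, and (8) gives $P_\gamma=0$.

**Step 4: the data splits.** If $P\ne P_0$, there is a least $\gamma>0$ with $P_\gamma\ne0$, which contradicts Step 3. Thus $P=P_0$, and Step 3 applies to every $\gamma>0$.

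Among the $\alpha$ with $k_\gamma\ne0$, let those with $P\alpha=\alpha$ span $W_{\rm in}$, and let those with $P\alpha=0$ span $W_{\rm out}$. These are orthogonal subspaces of $\mathbb R^d$. Put $W_{\rm null}=(W_{\rm in}\oplus W_{\rm out})^\perp$.

By (5), $C$ preserves $W_{\rm in}$ and vanishes on $W_{\rm null}$. These identities hold for the actual function $C$, because the formal expansion is injective. They also hold for $\nabla^2K(z)=\lim_{r\to0}C(z/r,r)$.

Since $V\subseteq\mathcal D$, we have $V\perp W_{\rm out}$. Therefore

$$W_{\rm in}+V=W_{\rm in}\oplus\Pi_{W_{\rm null}}V$$

satisfies (3). It contains $V$ and lies in $\mathcal D$, so $\dim_F\mathcal D\ge\dim W(V)$. Appendix A.1 and Proposition 1 now show that, for almost every seed, the spaces $J_tV$ span $W(V)$ on every window.

**Step 5: local reachability.** Choose times $t_j$ in the window and vectors $e_j\in V$ such that the $J_{t_j}e_j$ form a basis of $W(V)$. Take $\theta=\sum_jc_je_j\mathbf 1_{I_j}$, where $I_j$ is a short interval around $t_j$. The map $c\mapsto x_1^\theta\in x_1+W(V)$ has invertible derivative at zero. The inverse function theorem completes the proof. ∎

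### B.2 Proof for Theorem 3

Center the data and put $Z(\zeta)=\mathbb Ee^{\zeta\cdot Y}$ for $\zeta\in\mathbb C^d$. We use two classical facts (Titchmarsh, 1926; Levin, 1996).

- **(a)** If the support of a probability measure on $\mathbb R$ has convex hull $[a,b]$, its Laplace transform has $(b-a)\ell/\pi+o(\ell)$ zeros in $|u|\le\ell$, counted with multiplicity.
- **(b)** An entire function of exponential type zero that is bounded on $\mathbb R$ is constant.

**Step 1: reduction to exponential tilts.** The functions $m$ and $C$ are real analytic in $z=r\xi$ and $\lambda=r^2$, including at $\lambda=0$. In these variables,

$$r\mathcal L=(z+\lambda m)\cdot\nabla_z+2\lambda\partial_\lambda-\lambda C.$$

Since $Ce=-\mathcal Le/r$, the vectors $(r\mathcal L)^j(Ce)$ lie in the span of the $\mathcal L^ie$ when $r>0$. At $\lambda=0$ they equal $(z\cdot\nabla)^j\nabla^2K(z)e$. By analyticity, these span

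$$S(z)=\operatorname{span}\{\nabla^2K(uz)e:u\in\mathbb R\}.$$

A minor that is nonzero at $\lambda=0$ is nonzero nearby. By Appendix A.1, it suffices to find one real $z$ with $\dim S(z)\ge\tau(p)$.

**Step 2: a generic line.** Let $y_*$ be the unique maximizer of $e\cdot y$. The tilt of $p$ by $e^{ue\cdot y}$ converges weakly to $\delta_{y_*}$ as $u\to+\infty$. Hence

$$Z(\zeta+ue)/Z(ue)\longrightarrow e^{\zeta\cdot y_*}\ne0.$$

So $H=\{Z=0\}$ contains no complex line parallel to $e$. It follows that $e$ is not tangent to $H$ throughout any open part of its regular locus. Otherwise $H$ would contain a piece of such a line, and then the whole line.

Let $B$ consist of the singular points of $H$ and the regular points where $e$ is tangent. It is a countable union of complex submanifolds of dimension at most $d-2$. The cone $\mathbb C^*B$ is thus contained in countably many complex submanifolds of dimension at most $d-1$. Each of these meets $\mathbb R^d$ in a null set.

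We may therefore fix a real $z$ such that $\mathbb Cz$ avoids $B$ and the $\nabla M_k(z)$ span $\tau(p)$ dimensions.

**Step 3: removing the poles.** Let $\omega\in\mathbb R^d$ be orthogonal to $S(z)$. Then $\partial_\omega\partial_e\log Z=0$ on $\mathbb Rz$, and hence on $\mathbb Cz$ as a meromorphic identity. Put

$$\varphi(u)=(\partial_\omega Z)(uz)/Z(uz).$$

Near a point of $H\cap\mathbb Cz$, write $Z=g^kh$ with $h\ne0$ and $\partial_eg\ne0$. Along the line,

$$0=\partial_\omega\partial_e\log Z=-k\,\frac{\partial_\omega g\,\partial_eg}{g^2}+O(|g|^{-1}).$$

So $\partial_\omega g/g$ is bounded along the line near this point. Thus $\varphi$ is entire.

Let $[a,b]$ be the convex hull of the support of $z\cdot Y$, and put $q(u)=\max(a\operatorname{Re}u,b\operatorname{Re}u)$. We have $|Z(uz)|\le e^{q(u)}$ and $|\partial_\omega Z(uz)|=O(e^{q(u)})$. Therefore

$$\log^+|\varphi(u)|\le O(1)+q(u)-\log|Z(uz)|.$$

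The mean of $q$ on $|u|=\ell$ is $(b-a)\ell/\pi$. By (a) and Jensen's formula, the mean of $\log|Z(uz)|$ is the same up to $o(\ell)$. So the mean of $\log^+|\varphi|$ is $o(\ell)$, and by subharmonicity $\varphi$ has exponential type zero.

For real $u$, $\varphi(u)$ is the mean of $\omega\cdot Y$ under a tilt, so it is bounded. By (b), $\varphi\equiv\varphi(0)=0$. Expanding in $u$ gives $\omega\cdot\nabla M_k(z)=0$ for every $k$. Hence $S(z)$ contains all the $\nabla M_k(z)$, which proves the rank bound.

**Step 4: polytopes.** If $\tau(p)<d$, linear algebra over $\mathbb R(z)$ gives a nonzero polynomial vector field $\omega$ with $\omega\cdot\nabla M_k\equiv0$ for all $k$. Then $\omega(z)\cdot\nabla K(uz)=0$ for all real $u$.

Take $z$ in the open normal cone of a vertex $y$ and let $u\to+\infty$. This gives $\omega(z)\cdot y=0$ on an open set, and hence everywhere. The vertices span $\mathbb R^d$, so $\omega=0$, a contradiction. ∎

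### B.3 Proof for Proposition 4

We use polynomial approximation, as Little & Reade (1984) do for analytic kernels. Put $\bar r=1/\sigma$ and $h=\bar r/(28\Lambda)$. On the real trajectory, $|\xi(r)-x_0|\le D\bar r$ and $0\preceq C\preceq D^2I$. The singular values of $\mathcal J_r$ therefore lie in $[1,e^{\Lambda/2}]$. In particular,

$$G_{\mathbb R^d}\succeq\int_0^1(\sigma/s_t)^2dt\;I=\sigma I.$$

Fix $r_0\in[0,\bar r]$. For complex $r,\xi$ with $|r-r_0|\le h$ and $|\xi-\xi(r_0)|\le2Dh$, the exponent $r\xi\cdot y-r^2|y|^2/2$ changes by at most $h(a+7\bar rD^2)\le1/4$. The complex posterior thus has total variation at most $1/\cos(1/4)<2$. Hence $|m|<2D$ and $\|C\|\le6D^2$.

The trajectory therefore extends holomorphically to $|r-r_0|<h$. On this disc,

$$\|\mathcal J_r\|\le e^{\Lambda/2}e^{12\bar rD^2h}\le2e^{\Lambda/2}.$$

Split $[0,\bar r]$ into $\lceil28\Lambda\rceil$ intervals of length at most $h$. On each, keep $k$ Taylor terms of $\mathcal J_r\Pi_V$ at the midpoint. By Cauchy's estimate, the error is at most $2^{2-k}e^{\Lambda/2}$.

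The ranges of the retained coefficients span at most $k\lceil28\Lambda\rceil\dim V$ dimensions. Since $\sigma/s_t\le1$, every unit vector $\omega$ orthogonal to them satisfies $\omega^\top G_V\omega\le16e^\Lambda4^{-k}$. The min–max principle gives the claim. ∎

### B.4 Proof for Theorem 5

**Step 1: the flow exists almost everywhere.** This is the usual flux argument for billiards. Call the hypersurfaces $\{\rho_i^k=s_t\pi\}$, $t>0$, *walls*. The space-time probability current is the sum of the currents of the atoms. Each of these is analytic and divergence-free on its support, and is tangent to its own walls.

Consequently, the normal component of the total current is continuous across a wall, away from the other walls. A trajectory that meets just one wall, transversally, therefore continues uniquely through it. The flow across such a crossing is a local diffeomorphism and preserves probability.

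Between walls, a trajectory follows one of finitely many analytic fields, each of which extends slightly beyond its cell. By Sard's theorem, the orbits that touch a wall tangentially, or meet two distinct walls at once, form a null set. The expected number of transversal crossings is at most the total flux through the walls, which is finite.

Almost every trajectory thus has finitely many crossings, all transversal and none at $t=1$. Its Jacobians $J_t$ exist and are invertible except at the crossing times.

**Step 2: upper bounds.** If $\delta_k=0$, the equation for $R^k$ involves no other coordinate. If $\delta_k=2$, the seed $R_0^k$ and all the $Q_i^k$ lie in a totally geodesic projective plane in $\mathrm{SO}(3)=\mathbb{RP}^3$. Every $U_i^k$ is tangent to this plane, so no change of the translations can move $R^k$ out of it. This bounds $\operatorname{rank}G_{\rm trans}$.

The component of $m$ normal to $\operatorname{aff}\{y_i\}$ is constant, whatever the rotations are. This bounds $\operatorname{rank}G_{\rm rot}$.

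**Step 3: reduction to the uncontrolled block.** Almost every trajectory spends an initial time window in the region where all $g_i>0$. By Appendix A.1, it suffices to bound the generic rank on each small connected coordinate patch of $(R,r)$ in this region, with $r>0$.

Translate and relabel so that $0=y_0<y_1<\cdots$ lexicographically. Put $E_\alpha=e^{r\alpha\cdot\xi}$ for $\alpha$ in the group generated by the $y_i$. The unguided equations are

$$\frac{d\xi}{dr}=m=\sum_i\pi_iy_i,\qquad \frac{dR}{dr}=\sum_i\pi_iv_i,\qquad \pi_i=\frac{h_iE_{y_i}}{\sum_jh_jE_{y_j}}.$$

Here $v_i=(1-\sigma)s_tU_i$, and $h_i=w_ie^{-r^2|y_i|^2/2}g_i$ is positive and analytic.

Let $\mathcal M$ be the field of real meromorphic functions on the patch. The $E_\alpha$ are linearly independent over $\mathcal M(\xi)$, as one sees by sending $\xi$ to infinity along a generic ray. Put $F'=\mathcal M(E_\alpha)$ and $F=F'(\xi)$.

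Write the Jacobian of the drift in blocks $A_{ij}$, with block 1 controlled. Its entries lie in $F'$. The $F$-span of the vectors $\mathcal L^je$ is the sum of block 1 and a subspace $\mathcal D$ of block 2. This subspace contains the columns of $A_{21}$ and is invariant under $X-A_{22}$. Its projection satisfies

$$(I-P)A_{21}=0,\qquad XP=\mathcal S(P,A_{22}). \tag{9}$$

**Step 4: two expansions.** Expand $P=\bar P+P^{(1)}+\cdots$ into terms homogeneous of degrees $0,-1,\dots$ in $\xi$, treating elements of $F'$ as coefficients. By Appendix A.3, no positive degree occurs, and $\bar P$ is an orthogonal projection of the same rank as $P$.

Split the derivation as $X=\Theta+X'+X''$, where:

- $\Theta$ vanishes on $\mathcal M(\xi)$ and sends $E_\alpha$ to $(\alpha\cdot\xi)E_\alpha$;
- $X'$ acts on $\mathcal M$ as $\partial_r+\sum_i\pi_iv_i\cdot\nabla_R$, kills $\xi$, and sends $E_\alpha$ to $r(\alpha\cdot m)E_\alpha$;
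- $X''$ vanishes on $F'$ and sends $\xi$ to $m$.

These have degrees $1$, $0$ and $-1$. The two highest degrees of (9) give

$$\Theta\bar P=0,\qquad \Theta P^{(1)}+X'\bar P=\mathcal S(\bar P,A_{22}).$$

Now expand in the $E_\alpha$ over $\mathcal M(\xi)$. The first equation says that $\bar P$ has entries in $\mathcal M(\xi)$. In the second, $\Theta P^{(1)}$ has no constant term. The constant term of $\pi_0$ is $1$, and that of every other $\pi_i$ is $0$. Therefore

$$(\partial_r+v_0\cdot\nabla_R)\bar P=\mathcal S(\bar P,D_Rv_0) \tag{10}$$

in the case of translation control.

For either kind of control, $A_{21}$ is a posterior covariance:

$$A_{21}=\sum_{i<j}\pi_i\pi_j(a_i-a_j)(l_i-l_j)^\top.$$

For translation control, $(a_i,l_i)=(v_i,ry_i)$. For rotation control, $(a_i,l_i)=(y_i,\nabla_R\log h_i)$.

In both cases $l_j\not\equiv l_0$ for $j\ge1$. For rotation control, choose $k$ with $Q_j^k\ne Q_0^k$. Then $\rho_j^k$ and $\rho_0^k$ have generically independent differentials, and the factor in (2) is a nonconstant analytic function of the angle because $s_t<1$.

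By (9), $(I-\bar P)A_{21}=0$. Suppose that $j$ is the least index with $(I-\bar P)(a_j-a_0)\ne0$. The lowest term of $(I-\bar P)A_{21}$ then comes from the pair $(0,j)$ alone. It equals

$$\frac{h_j}{h_0}(I-\bar P)(a_j-a_0)(l_j-l_0)^\top E_{y_j}\ne0,$$

a contradiction. Hence every $a_j-a_0$ lies in the range of $\bar P$. This proves the formula for $G_{\rm rot}$.

For translation control, (10) and Appendix A.2 show that the range of $\bar P$ is invariant under $b\mapsto\partial_rb+[v_0,b]$. The $U_i$ do not depend on time, so this range contains

$$\operatorname{ad}_{U_0}^j(U_i-U_0)\qquad\text{for all }i\ge1,\ j\ge0. \tag{11}$$

**Step 5: curvature.** Scale the metric so that $\mathrm{SO}(3)$ is the quotient of the unit sphere $S^3$. Use product normal coordinates $w$ centered at $Q_0$. Then $U_0=-w$ and $[U_0,b]=b-(w\cdot\nabla)b$. For fixed $i$, analyticity shows that the vectors (11) at $w$ span the same space as

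$$\{(U_i-U_0)(uw):u\text{ near }1\}. \tag{12}$$

Write $w^k=\vartheta_k\nu_k$ with $|\nu_k|=1$. At almost every point, the $\vartheta_k$ are positive and pairwise incommensurable. Factors with $Q_i^k=Q_0^k$ contribute zero to (12).

Consider any other factor and drop the index $k$. Lift $R^k$ to $S^3$, and let $q_0$ and $q$ be the nearest lifts of $Q_0^k$ and $Q_i^k$. Write

$$q=aq_0+b\nu+c\nu^\perp,$$

where $q_0,\nu,\nu^\perp$ are orthonormal. At almost every point $c\ne0$. Also $(a,b)\ne0$, since $q$ is at distance less than $\pi/2$ from the lift of $R^k$.

The distance $\rho(\vartheta)$ from $q$ to $q_0\cos\vartheta+\nu\sin\vartheta$ satisfies $\cos\rho=a\cos\vartheta+b\sin\vartheta$. It is a nonconstant, analytic, $2\pi$-periodic function with values in $(0,\pi)$. The formula $\log_xq=\frac{\rho}{\sin\rho}(q-x\cos\rho)$ gives, in normal coordinates,

$$(U_i-U_0)^k(\vartheta\nu)=(\vartheta-\rho\rho')\,\nu+\frac{c\,\vartheta\rho}{\sin\vartheta\,\sin\rho}\,\nu^\perp. \tag{13}$$

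Substitute $\vartheta=u\vartheta_k$. We claim that the coefficient functions in (13), over all these factors, are linearly independent functions of $u$.

A linear relation near $u=1$ continues meromorphically along the real axis. At $u=\pi/\vartheta_k$, only the coefficient of $\nu_k^\perp$ has a pole, so it cannot occur in the relation. What remains is a linear function of $u$ plus a combination of the bounded functions $(\rho_k\rho_k')(u\vartheta_k)$. The linear part must vanish. The bounded functions are nonconstant and periodic, and their sets of nonzero frequencies are disjoint. So the relation is trivial.

Thus the span of (12) contains each plane $\operatorname{span}(\nu_k,\nu_k^\perp)$ separately. This plane is tangent to the projective plane through $R^k$, $Q_0^k$ and $Q_i^k$. As $i$ varies, these planes coincide when $\delta_k=2$. When $\delta_k=3$ they span the whole tangent space at almost every $R^k$.

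Hence $\operatorname{rank}\bar P\ge\sum_k\delta_k$. Together with Step 2, this proves the formula for $G_{\rm trans}$. ∎
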